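# Disentangled Transformers Have Capacity $3^L$ for All Weights, and the Right Data Reaches It from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Fu, Jia and Sharan proved that an $L$-layer Disentangled Transformer with nonnegative weights decides graph connectivity up to diameter $3^L$ and no further. They also proved that training selects the matrix powering algorithm, provided a dominance condition holds at the limit point. We remove the sign restriction: the capacity is $3^L$ for all real weights and all $n\ge 3^L+2$ nodes. The limit also holds on average. On $m$ randomly labelled chains just beyond capacity, the best exact-match accuracy is $m^{-m}e^{O(m)}$, and on sparse Erdős–Rényi graphs it tends to zero. We then remove the dominance condition for large sparse Erdős–Rényi graphs. At every depth and from every initialization, projected gradient descent reaches the exact algorithm on diameter-filtered data, and a heuristic on unfiltered supercritical data. For regular graphs we find the exact amount of beyond-capacity data that training tolerates. A counterexample shows that small diameter alone does not suffice.

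## 1 Introduction

A network that fits an algorithmic task may have learned the algorithm, or a shortcut that works only on the training distribution (Geirhos et al., 2020). Ye et al. (2025) made this distinction precise for graph connectivity. They showed that an $L$-layer Disentangled Transformer has a *capacity* of diameter $3^L$, and argued that training finds the algorithm when the data respects this capacity.

Both parts of their account have a hypothesis. The capacity bound (their Theorem 4.5) needs nonnegative weights, a constraint that their experiments do not impose. The learning result (their Theorem 4.10) assumes that, at the limit point, the gradient penalty on the shortcut exceeds its reward. That inequality is not derived from the data distribution. We ask:

> ***Is $3^L$ a limit of the architecture itself, and which data make training reach it?***

Our contributions are as follows.

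**Negative weights do not increase capacity.** The capacity is exactly $3^L$ for all real weights, and even for arbitrary nonnegative attention kernels (Theorem 4.1). This holds for the optimal range $n\ge3^L+2$. The earlier bound needed $n\ge\frac73 3^L+2$.

**Beyond capacity, models fail on typical inputs.** The earlier theorem gives one bad graph for each model. We show that every model fails on almost all labellings of a graph with many copies of a long component, and we determine the rate (Theorem 4.2). Hence no weights achieve nonvanishing accuracy on sparse random graphs (Corollary 4.3).

**The data selects the solution from every initialization.** For large graphs with any constant average degree, filtering by diameter makes every KKT point algorithmic. Without the filter, a giant component whose squared relative size exceeds the loss's smoothing parameter makes every KKT point heuristic (Theorem 4.6). All layers are trained together, and nothing is assumed about the trajectory.

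**The threshold is explicit for regular graphs.** We determine it for every size and depth (Theorem 4.7). For general data, a diameter bound suffices at depth one, but can leave heuristic local minima at every larger depth (Theorem 4.8).

## 2 Related Work

Logarithmic depth suffices for Transformers to decide connectivity (Sanford et al., 2024; Merrill and Sabharwal, 2025). The depth lower bounds of Sanford et al. (2024) and Bechler-Speicher et al. (2026) cover standard architectures but assume complexity conjectures. Ours are unconditional and exact, for the model of Ye et al. (2025), which builds on Friedman et al. (2023) and Nichani et al. (2024).

Yang et al. (2026) prove convergence of gradient flow on connectivity for a looped linear-attention block with squared loss. There the dynamics reduce to one effective parameter. Ma and Sojoudi (2026) train the second layer of a two-layer model to run depth-first search with chain of thought. Neither paper treats signed-weight capacity or the untied multilayer objective studied here.

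Several ideas below are borrowed. Ye et al. move two monotone certificates into separate components to force a false positive. We move entire local views, as in indistinguishability arguments for distributed computing (Linial, 1992), and this removes the need for monotonicity. Our average-case proof is a fooling-set count (Kushilevitz and Nisan, 1997). The two-channel parameterization and the split of the gradient into penalty and reward are due to Ye et al.

## 3 Problem Setup

### 3.1 Graph Connectivity Task

Graphs are simple and undirected, with vertex set $[n]$. Let $A$ be the adjacency matrix with ones on the diagonal, and let $J$ be the all-ones matrix. Write $d(u,v)$ for graph distance. The diameter is the largest *finite* distance.

Fix $L\ge1$ and put $D=3^L$. An ordered pair $(u,v)$, possibly with $u=v$, is *near* if $d(u,v)\le D$, *far* if $D<d(u,v)<\infty$, and *cross* if $d(u,v)=\infty$.

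A model outputs a matrix $Z$. It is *sound* on a graph if $Z_{uv}\le0$ on all cross pairs. It is *perfect* if, in addition, $Z_{uv}>0$ on all connected pairs. Its *accuracy* on a distribution is the probability that it is perfect. The *capacity* of a class of models is the largest $d$ such that some member is perfect on all graphs of diameter at most $d$.

### 3.2 Disentangled Transformer

**Definition 3.1** (Ye et al., 2025). Given weights $W_\ell\in\mathbb R^{2^\ell n\times2^\ell n}$, set
$$h_0=[I,A],\qquad S_\ell=\tfrac1n\mathrm{ReLU}(h_{\ell-1}W_\ell h_{\ell-1}^\top),\qquad h_\ell=[h_{\ell-1},\,S_\ell h_{\ell-1}].$$
The output $Z$ is the sum of the $n\times n$ blocks of $h_L$.

More generally, a *kernel model* uses $S_\ell(u,v)=\sigma_\ell(h_{\ell-1}(u),h_{\ell-1}(v))$. Here $h(u)$ denotes row $u$, and $\sigma_\ell\ge0$ is an arbitrary function. Summing blocks gives, for every kernel model,
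$$Z=(I+S_L)\cdots(I+S_1)(I+A),\qquad\text{so}\qquad Z\ge S_\ell\ge0\ \text{ entrywise}.\tag{1}$$

With $W_\ell=I$, the output is a polynomial in $A$ of degree $D$ with nonnegative coefficients. It is therefore positive exactly on near pairs (Ye et al., Theorem 4.3).

## 4 Theory

### 4.1 Capacity

**Theorem 4.1 (Capacity for arbitrary weights).** *Consider any $L$-layer kernel model on $n$ nodes, in particular any Disentangled Transformer with real weights.*

1. *If it is sound on all graphs of diameter at most $2\cdot3^{L-1}$, then on every graph $Z_{uv}=0$ whenever $d(u,v)>3^L$.*
2. *If $n\ge5\cdot3^{L-1}+3$, it fails to be perfect on some graph of diameter exactly $3^L+1$.*

*For every $n\ge3^L+2$, both classes of models have capacity exactly $3^L$.*

The last range is optimal, since smaller graphs have no far pairs.

*Sketch of proof.* Take the first layer $\ell$ at which some node attends over a distance greater than $2\cdot3^{\ell-1}$. The two nodes have so far seen only disjoint balls. They would behave identically if these balls were separate components, and (1) then gives a false positive. See Appendix A.2. ∎

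A model might accept some false positives in return for success on most inputs. The next theorem rules this out.

**Theorem 4.2 (Average-case capacity).** *Let $F$ be a connected graph with $k$ vertices and diameter greater than $3^L$. Suppose $G$ has $m$ components isomorphic to $F$, and any number of other components. On a uniformly random labelling of $G$, every $L$-layer kernel model has accuracy at most*
$$\frac{(Lk^2)^{2m}}{m!}.$$
*If $G$ consists of $m\ge2$ paths with $3^L+2$ vertices each, some Disentangled Transformer has accuracy at least $(e^2m)^{-m}$.*

For fixed $L$, the optimal accuracy on these chains is thus $m^{-m}e^{O(m)}$. The lower bound comes from guessing which endpoints belong together.

*Sketch of proof.* A perfect model must make a long jump inside each copy of $F$, and none between copies. Among copies that jump in the same way, the scores identify which target belongs to which source. At most one rearrangement of the targets is consistent with these scores. See Appendix A.3. ∎

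Let $\mathsf{ER}(n,p)$ be the Erdős–Rényi distribution.

**Corollary 4.3.** *Fix $L$ and let $k=3^L+2$. If $n^{k/(k-1)}p\to\infty$ and $p\le(\log n)/(kn)$, the supremum of the accuracy on $\mathsf{ER}(n,p)$ over all kernel models tends to $0$. If $n^{k/(k-1)}p\to0$, the weights $W_\ell=I$ have accuracy tending to $1$.*

### 4.2 Training Dynamics

We use the parameterization, loss and optimizer of Ye et al. (Assumption 4.8 and Theorem 4.9).

**Assumption 4.4.** The weights are $W_\ell=a_\ell\otimes I+b_\ell\otimes J$ with $a_\ell,b_\ell\ge0$, and $\theta=(a,b)$ lists their entries. Fix $\alpha>0$ and $\epsilon\in(0,1)$, and let $\phi(z)=1-(1-\epsilon)e^{-\alpha z}$. For a graph distribution $\mathcal D$ and $\lambda>0$, put
$$\mathcal R=\mathbb E_{\mathcal D}\Big[-\sum_{\rm connected}\log\phi(Z_{uv})-\sum_{\rm cross}\log(1-\phi(Z_{uv}))\Big],\qquad\mathcal R_\lambda=\mathcal R+\tfrac\lambda2\|\theta\|_2^2 .$$
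Training iterates $\theta\leftarrow\max\{0,\theta-\eta\nabla\mathcal R_\lambda(\theta)\}$. A *KKT point* is a $\theta\ge0$ at which every coordinate $x$ satisfies $\partial_x\mathcal R+\lambda x\ge0$, with equality if $x>0$.

**Definition 4.5.** A parameter is *algorithmic* if $b=0$ and every entry of $a$ is positive. Its output is then positive exactly on near pairs, on every graph. A parameter is *heuristic* if its output is positive on all pairs of all graphs. It then fails on every disconnected graph.

*Training is algorithmic* if every KKT point is algorithmic and, for every initialization $\theta\ge0$ and all sufficiently small $\eta$, all but finitely many iterates are algorithmic. *Training is heuristic* is defined in the same way.

Let $\mathsf{ER}_\le(n,p)$ be $\mathsf{ER}(n,p)$ conditioned on diameter at most $3^L$. This is the filter that Ye et al. use in their experiments. For $c>1$, let $\zeta$ be the positive root of $\zeta=1-e^{-c\zeta}$.

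**Theorem 4.6 (The data selects the solution).** *Fix $L\ge1$, $c>0$ and $\epsilon\in(0,1)$. There is $n_0$ such that the following hold for all $n\ge n_0$ and all $\alpha,\lambda>0$.*

1. *On $\mathsf{ER}_\le(n,c/n)$, training is algorithmic. As $\lambda\to0$ with $n,\alpha$ fixed, $\phi(Z_{uv})\to1$ uniformly over KKT points and over near pairs of all graphs.*
2. *If $c>1$ and $\epsilon<\zeta^2$, training on $\mathsf{ER}(n,c/n)$ is heuristic.*
3. *If $c<1$, training on $\mathsf{ER}(n,c/n)$ is algorithmic.*

*Sketch of proof.* Expand $Z$ into words in $A$ and $J$. Filtering makes components small, so each word containing $J$ puts only an $O(1/n)$ share of its expected mass on connected pairs. The penalty then wins at every parameter value. Without filtering, the giant component gives each word with one $J$ a share of at least $\zeta^2-o(1)$ on far pairs. See Appendix B.4. ∎

In part 3, a training graph is beyond capacity with probability tending to one (Appendix A.4). So the share of beyond-capacity *graphs* does not decide the outcome. For regular graphs, a count of *pairs* decides it exactly.

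**Theorem 4.7 (Fixed graph size).** *Fix $n,L,\alpha,\epsilon$ and $\mathcal D$. Let $\rho$ and $\kappa$ be the expected numbers of far and cross pairs.*

1. *Suppose all graphs in the support are regular of the same degree. If $(1-\epsilon)\rho<\epsilon\kappa$, training is algorithmic for all sufficiently small $\lambda$. Otherwise, training is heuristic for every $\lambda>0$.*
2. *For arbitrary $\mathcal D$ with $\rho=0<\kappa$ and all sufficiently small $\lambda$, every global minimizer of $\mathcal R_\lambda$ is algorithmic. If $L=1$, training is algorithmic.*

Ye et al. observed experimentally that training tolerates a small fraction of far pairs. Part 1 gives the exact tolerance for regular data, which includes unions of cycles. Part 2 covers the population version of their one-layer filtered experiment, with small weight decay.

*Sketch of proof.* As $\lambda\to0$, saturation of the loss at one distance forces saturation at the next. Eventually only far and cross pairs contribute to the gradient in $b$. See Appendices B.3 and B.5. ∎

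The last claim of Theorem 4.7 fails at every larger depth.

**Theorem 4.8 (Small diameter is not enough).** *For every $L\ge2$, $\alpha$ and $\epsilon$, there is a relabelling-invariant distribution on six-vertex graphs of diameter at most $2$, with $\kappa>0$, such that $\mathcal R_\lambda$ has a heuristic local minimizer for all sufficiently small $\lambda$.*

The proof is in Appendix B.6.

## 5 Discussion and Conclusion

The $3^L$ limit does not depend on the signs of the weights, and it persists on typical inputs. Filtering by diameter makes training reach this limit on large sparse random graphs. Theorem 4.8 shows that a guarantee for every initialization must use more about the data than its diameter.

The results have limits. The capacity theorems use the fixed readout and zero threshold of Ye et al., and we prove no lower bound for learned readouts. The training theorems concern the population loss under Assumption 4.4 and give no explicit iteration bound. Our bound on $n_0$ in Theorem 4.6 grows very rapidly with $L$. Whether training is algorithmic on $\mathsf{ER}_\le(n,p)$ for all $n$ and $p$, when $L\ge2$ and $\lambda$ is small, remains open.

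# Appendix

## A Details for Capacity

### A.1 Views and Jumps

Let $B_r(u)$ be the ball of radius $r$ around $u$. The *view* $V_r(u)$ is the labelled graph on $B_r(u)$, rooted at $u$, whose edges are the edges of $G$ that meet $B_{r-1}(u)$. It contains a shortest path from $u$ to each of its vertices.

The *masked model* runs the same recursion as the model, but replaces $S_\ell(u,v)$ by zero whenever $d(u,v)>2\cdot3^{\ell-1}$. Denote its states and output by $\tilde h_\ell$ and $\tilde Z$. A *jump* is a triple $(\ell,u,v)$ with
$$d(u,v)>2\cdot3^{\ell-1}\qquad\text{and}\qquad\sigma_\ell(\tilde h_{\ell-1}(u),\tilde h_{\ell-1}(v))>0 .$$
The distance may be infinite.

**Lemma A.1.**

- (a) *The row $\tilde h_\ell(u)$ is a function of $V_{3^\ell}(u)$. The function is the same for all graphs on $[n]$.*
- (b) *$\tilde Z_{uv}=0$ whenever $d(u,v)>D$.*
- (c) *If $G$ has no jump below layer $\ell$, then $h_{\ell-1}=\tilde h_{\ell-1}$. If it has no jump at all, then $Z=\tilde Z$.*
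- (d) *If the model is sound on $G$, then (c) holds for the rows of each component separately, counting only jumps inside that component.*

*Proof.* (a) The row $h_0(u)$ is determined by $V_1(u)$. For $r=3^{\ell-1}$, the row $\tilde h_\ell(u)$ is determined by the set $B_{2r}(u)$ and the rows $\tilde h_{\ell-1}(v)$ with $v$ in this set. For such $v$ we have $B_{r-1}(v)\subseteq B_{3r-1}(u)$, so $V_{3r}(u)$ determines $V_r(v)$. Induct on $\ell$.

(b) The factorization (1) holds for the masked model, and $1+\sum_{\ell=1}^L2\cdot3^{\ell-1}=D$.

(c) If $h_{j-1}=\tilde h_{j-1}$ and there is no jump at layer $j$, the mask removes only zeros. Hence $h_j=\tilde h_j$.

(d) By (1), soundness makes every $S_j$ vanish on cross pairs. The mask does the same. In both models, the rows of a component are thus computed from that component's rows alone, and the induction in (c) applies. ∎

### A.2 Proof of Theorem 4.1

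**Part 1.** Suppose some graph has a jump. Among all graphs on $[n]$, choose a jump $(\ell,u,v)$ with least $\ell$, and put $r=3^{\ell-1}$. The views $V_r(u)$ and $V_r(v)$ are vertex-disjoint. Let $H$ be their union, with all other vertices isolated.

The graph $H$ has diameter at most $2r\le2\cdot3^{L-1}$, and the pair $(u,v)$ is cross in $H$. Both views are unchanged, so $(\ell,u,v)$ is a jump in $H$ by Lemma A.1(a). By minimality, $H$ has no earlier jump. Lemma A.1(c) and (1) give $Z_{uv}\ge S_\ell(u,v)>0$ on $H$, contradicting soundness.

So no graph has a jump, and Lemma A.1(b,c) proves part 1.

**Capacity.** Let $n\ge D+2$. By part 1, a model that is perfect up to diameter $D$ fails on a path with $D+2$ vertices, padded with isolated vertices. The weights $W_\ell=I$ attain $D$.

**Part 2.** Suppose the model is perfect on all graphs of diameter $D+1$. By Lemma A.1(b,d), the padded path above has a jump at finite distance. Among all disjoint unions of paths on $[n]$, choose a finite-distance jump $(\ell,u,v)$ with least $\ell$, and put $r=3^{\ell-1}$.

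The two views are disjoint paths with at most $2r+1$ vertices each. Since $2r<d(u,v)<\infty$, one end of $V_r(u)$ is at distance exactly $r$ from $u$. Prolong this end to obtain a path with $D+2$ vertices that avoids $V_r(v)$. This is possible because $n\ge(D+2)+(2r+1)$.

Let $H$ consist of this path, $V_r(v)$, and isolated vertices. It has diameter $D+1$, so the model is sound on it. Both views are unchanged. Minimality and Lemma A.1(a,d) give $Z_{uv}\ge S_\ell(u,v)>0$ on a cross pair, a contradiction. ∎

### A.3 Proof of Theorem 4.2

**Upper bound.** Fix isomorphisms from $F$ to its $m$ copies, and write $x_i$ for the image of $x\in V(F)$ in copy $i$. A *type* is a triple $\tau=(\ell,x,y)$ with $1\le\ell\le L$ and $d_F(x,y)>2\cdot3^{\ell-1}$. There are at most $T=Lk^2$ types.

For a vector of types $t=(t_1,\dots,t_m)$, let $E_t$ be the following event about the labelling: whenever $t_i=t_j=(\ell,x,y)$,
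$$\sigma_\ell(\tilde h_{\ell-1}(x_i),\tilde h_{\ell-1}(y_j))>0\iff i=j.\tag{2}$$

*Step 1: if the model is perfect, some $E_t$ holds.* Each copy contains a far pair, so by Lemma A.1(b,d) it contains a jump. Let $t_i$ be the type of an earliest jump inside copy $i$. This gives (2) for $i=j$.

If $i\ne j$ and $t_i=t_j=(\ell,x,y)$, then $h_{\ell-1}=\tilde h_{\ell-1}$ on both copies. The score in (2) is therefore $S_\ell(x_i,y_j)$, which vanishes by soundness.

*Step 2: each $E_t$ is unlikely.* Fix $t$, and let $m_\tau$ be the number of copies of type $\tau$. For $\tau=(\ell,x,y)$ and $r=3^{\ell-1}$, permute the labels of the balls $B_r(y_i)$ among these copies, using the fixed isomorphisms. Doing so for all types defines a free action of $\prod_\tau\mathrm{Sym}(m_\tau)$ on labellings.

The balls $B_r(x_i)$ are disjoint from the permuted balls, so the views $V_r(x_i)$ do not change. The views $V_r(y_i)$ are permuted. By Lemma A.1(a), the action permutes the columns of each $m_\tau\times m_\tau$ score matrix in (2). At most one labelling in each orbit can therefore satisfy (2). Hence
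$$\Pr[E_t]\le\prod_\tau\frac1{m_\tau!}\le\frac{T^m}{m!},$$
because a multinomial coefficient with at most $T$ parts is at most $T^m$. A union bound over the at most $T^m$ vectors $t$ gives the upper bound.

**Lower bound.** Let $U$ be the loopless adjacency matrix of an independent sample from $\mathsf{ER}(n,1/m)$. Take $W_\ell=I$ for $\ell\ge2$, and
$$W_1=\begin{pmatrix}U+4J&-J\\-J&3I\end{pmatrix}.$$
The first-layer score before the ReLU is
$$3(A^2)_{uv}+U_{uv}+4-(A\mathbf 1)_u-(A\mathbf 1)_v .$$
Row sums of $A$ are $2$ at path endpoints and $3$ elsewhere. So the score is positive exactly when $d(u,v)\le2$, or when $u,v$ are both endpoints and $U_{uv}=1$.

Suppose $U$ induces on the $2m$ endpoints exactly their true pairing. Then $S_1$ vanishes on cross pairs, and so do all later $S_\ell$. Since $S_1$ dominates a positive multiple of $A^2$, the output is positive on near pairs. The only far pairs are paired endpoints, and there $Z\ge S_1>0$. So the model is perfect.

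This event has probability
$$m^{-m}(1-1/m)^{2m(m-1)}\ge(e^2m)^{-m}.$$
Some fixed $U$ does at least as well as the average. ∎

### A.4 Proof of Corollary 4.3

Let $X$ count the components that are paths with $k$ vertices. In the first range of $p$,
$$\mathbb EX=\tfrac12\,n(n-1)\cdots(n-k+1)\,p^{k-1}(1-p)^{k(n-k)+\binom{k-1}2}\sim\tfrac12\,n(np)^{k-1}e^{-knp}.$$
This tends to infinity. For $np\le1$, use $n^kp^{k-1}\to\infty$. For $np\ge1$, the expression decreases in $np$, and at $np=(\log n)/k$ it equals $\frac12((\log n)/k)^{k-1}$.

Distinct components are disjoint, so $\mathbb E[X(X-1)]\le(\mathbb EX)^2(1-p)^{-k^2}$. Chebyshev's inequality gives $X\to\infty$ in probability.

Given the isomorphism class of the graph, its labelling is uniform. By Theorem 4.2, every model has accuracy at most $\mathbb E\min\{1,(Lk^2)^{2X}/X!\}$, which tends to $0$.

In the second range, the expected number of $k$-vertex paths is at most $n^kp^{k-1}\to0$. So with probability tending to one there is no far pair. ∎

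## B Details for Training Dynamics

### B.1 Expansion into Words

Under Assumption 4.4, the ReLU acts as the identity. Put $S_0=A$. The blocks of $h_\ell$ are the products $X_P=\prod_{j\in P}S_j$ for $P\subseteq\{0,\dots,\ell\}$, taken in decreasing order of $j$, with $X_\emptyset=I$. Thus
$$S_\ell=\frac1n\sum_{P,Q\subseteq\{0,\dots,\ell-1\}}X_P\,(a_{\ell,P,Q}I+b_{\ell,P,Q}J)\,X_Q^\top,\qquad Z=\sum_{P\subseteq\{0,\dots,L\}}X_P .$$

Expand recursively. A *term* of $Z$ is specified by an outermost subset $P$ and, for each occurrence of a factor $S_\ell$ with $\ell\ge1$, two subsets and a choice of $a$ or $b$. Each term is a monomial in $\theta$, with positive coefficient, times a word in $A$ and $J$. The monomial has degree at most $D$, and its degree in $b$ is the number of letters $J$. The word has at most $D$ letters $A$, with equality when all chosen subsets are full.

Collecting terms gives
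$$Z=\sum_{j=0}^Dz_j(a)A^j+\sum_{\omega\in\Omega}\beta_\omega(a,b)\,\omega,\tag{3}$$
where $\Omega$ is the finite set of words that occur and contain a $J$. The polynomials $z_j$ and $\beta_\omega$ have nonnegative coefficients. On every graph, each $\omega\in\Omega$ satisfies $\omega\ge J$ entrywise.

Let $w=(1-\phi)/\phi$. This function decreases from $w_0=(1-\epsilon)/\epsilon$ to $0$, and $\alpha z\,w(z)\le\alpha z/(e^{\alpha z}-1)\le1$. Define the penalty minus the reward of a word by
$$\Gamma_\theta(\omega)=\mathbb E\Big[\sum_{\rm cross}\omega_{uv}-\sum_{\rm connected}w(Z_{uv})\,\omega_{uv}\Big].$$
For a coordinate $x$, put $g_x=\sum_{\omega\in\Omega}(\partial_x\beta_\omega)\Gamma_\theta(\omega)$. The chain rule gives
$$\frac1\alpha\partial_x\mathcal R=g_x-\sum_j(\partial_xz_j)\,\mathbb E\sum_{\rm connected}w(Z_{uv})(A^j)_{uv}.\tag{4}$$
The last sum vanishes when $x$ is an entry of $b$.

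### B.2 KKT Points and Iterates

**Lemma B.1.** *Every KKT point has the following properties.*

- (a) *$\lambda\|\theta\|^2\le Dn^2$.*
- (b) *If $g_x\le0$ for every entry $x$ of $a$, then all entries of $a$ are positive.*
- (c) *If $b=0$, the point is algorithmic. If $b\ne0$, it is heuristic.*

*Proof.* (a) The KKT conditions give $\lambda\|\theta\|^2=-\theta\cdot\nabla\mathcal R$. We have $0\le\theta\cdot\nabla Z_{uv}\le DZ_{uv}$. So a cross pair contributes at most $0$, and a connected pair at most $D\alpha Z_{uv}w(Z_{uv})\le D$.

(b) Suppose $a_1,\dots,a_{\ell-1}$ are entrywise positive, and let $x=a_{\ell,P,Q}$. Both $X_P$ and $X_Q$ have a $J$-free term with positive coefficient. Since $S_\ell$ is a summand of $Z$, some $\partial_xz_j$ is positive. Diagonal pairs make each expectation in (4) positive. Hence $\lambda x\ge-\partial_x\mathcal R>0$. Induct on $\ell$.

(c) If $b=0$, then $g_x=0$ for all entries $x$ of $a$, and (b) applies. If an entry $x$ of $b$ is positive, then $\alpha g_x=-\lambda x\ne0$. So some $\partial_x\beta_\omega$ is positive, and $\beta_\omega\ge x\,\partial_x\beta_\omega/D>0$. Then $Z\ge\beta_\omega J$ on every graph. ∎

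**Lemma B.2.**

- (a) *If $\Gamma_\theta(\omega)>0$ for all $\omega\in\Omega$ at every KKT point, training is algorithmic.*
- (b) *If $\Gamma_\theta(\omega)<0$ whenever $b=0$ and $\omega\in\Omega$ has exactly one $J$, training is heuristic.*

*Proof.* We first recall the standard convergence argument (compare Ye et al., Theorem 4.9). On the orthant, $\mathcal R_\lambda$ is smooth and has compact sublevel sets. For small $\eta$, a step from the initial sublevel set has length at most $1$, and the gradient is $1/\eta$-Lipschitz along it. The descent lemma and the projection inequality give
$$\mathcal R_\lambda(\theta^+)\le\mathcal R_\lambda(\theta)-\|\theta^+-\theta\|^2/(2\eta).$$
So the iterates are bounded and the steps tend to zero. Every limit point is a fixed point of the update, that is, a KKT point. The iterates therefore eventually stay in any neighbourhood of the KKT set, which is compact by Lemma B.1(a).

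(a) At a KKT point, every entry $x$ of $b$ has $\partial_x\mathcal R=\alpha g_x\ge0$, which forces $x=0$. So the point is algorithmic by Lemma B.1(c).

As $a$ is positive, every entry $x$ of $b$ has some $\partial_x\beta_\omega>0$, and hence $\partial_x\mathcal R>0$. By compactness, there is a neighbourhood of the KKT set on which $a$ is positive and all these derivatives exceed some $\delta>0$. In this neighbourhood, each step lowers each entry of $b$ by at least $\eta\delta$ until it reaches zero, where it stays.

(b) Suppose $b=0$, and take $x=b_{1,\emptyset,\emptyset}$. Only words with one $J$ contribute to $g_x$, and $\partial_x\beta_J\ge1/n$. Thus $\partial_x\mathcal R<0$ at $x=0$, so this is not a KKT point. By the proof of Lemma B.1(c), every KKT point has some $\beta_\omega>0$. This is an open condition, so it also holds for all late iterates. ∎

### B.3 Saturation Spreads to Every Distance

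Put $y_k=\sum_{j\ge k}z_j$. By (3), $Z_{uv}\ge y_k$ whenever $d(u,v)\le k$. Let $D'$ be the smaller of $D$ and the largest diameter in the support of $\mathcal D$.

**Lemma B.3.** *Fix $\mathcal D,L,\alpha,\epsilon$, and take a sequence of KKT points with $\lambda\to0$. Suppose all $\beta_\omega$ stay bounded, and $g_x\le0$ for every entry $x$ of $a$. Then $y_{D'}\to\infty$.*

*Proof.* Suppose not. Pass to a subsequence on which each $y_k$ converges in $[0,\infty]$ and $y_{D'}$ has a finite limit. Let $k\le D'$ be least such that $y_k$ has a finite limit.

Some graph in the support has a pair $(u,v)$ at distance $k$. By (3), $Z_{uv}$ is bounded on this pair, so $w(Z_{uv})$ is bounded away from zero. Keep only this pair in (4). The KKT conditions give a constant $C$ such that
$$\partial_xy_k\le C\lambda x\qquad\text{for every entry $x$ of $a$.}\tag{5}$$
By Lemma B.1, all these entries are positive, $\lambda x\to0$, and $\lambda xx'\le Dn^2$ for any two of them.

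Write $s_j=a_{j,\{0\},\{0\}}$, so that $(s_j/n)A^2$ is a term of $S_j$. If $k\le2$, then $\partial_{s_1}y_k\ge1/n$, contradicting (5).

So $k\ge3$. Then $y_{k-1}\to\infty$ while $y_k$ is bounded, so $z_{k-1}\to\infty$. On a further subsequence, a single term $\mu A^{k-1}$ has coefficient $\mu\to\infty$.

Since $k-1<D$, one of the subsets specifying this term omits an admissible index $j$. Add $j$ to that subset. Use the factor $A$ if $j=0$, and the term $(s_j/n)A^2$ if $j\ge1$. The new term contributes to $y_k$. If the subset is not the outermost one, the change also replaces one occurrence of an entry $x$ of $a$ by another entry $x'$. There are four cases.

- *Outermost subset, $j=0$.* The new coefficient is $\mu$, so $\mu\le y_k$.
- *Outermost subset, $j\ge1$.* The new coefficient is $\mu s_j/n$. By (5), $\mu\le Cn\lambda s_j$.
- *Inner subset, $j=0$.* The new coefficient is $(\mu/x)x'$. By (5), $\mu\le C\lambda xx'$.
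- *Inner subset, $j\ge1$.* The new coefficient is $(\mu/x)x's_j/n$. Applying (5) to $x'$ and to $s_j$ gives
$$\frac{\mu s_j}{nx}\le C\lambda x',\qquad\frac{\mu x'}{nx}\le C\lambda s_j .$$
Multiplying these and cancelling $x's_j>0$ gives $\mu\le Cn\lambda x$.

In every case $\mu$ is bounded, a contradiction. ∎

### B.4 Proof of Theorem 4.6

Let $C(u)$ be the component containing $u$.

**Step 1: small components give dominance.** Suppose $\mathcal D$ is relabelling-invariant and $\mathbb E|C(1)|^{D(D+1)}\le K$. Write $\omega\in\Omega$ as $A^{r_0}JA^{r_1}\cdots JA^{r_m}$, where $1\le m\le D$ and $\sum_i r_i\le D$. Then
$$\omega_{uv}=(A^{r_0}\mathbf 1)_u\,(A^{r_m}\mathbf 1)_v\prod_{0<i<m}\mathbf 1^\top A^{r_i}\mathbf 1.\tag{6}$$
Since $1\le(A^r\mathbf 1)_u\le|C(u)|^r$,
$$\sum_{u,v}\omega_{uv}\ge n^{m+1},\qquad\sum_{\rm connected}\omega_{uv}\le\Big(\sum_u|C(u)|^{D+1}\Big)^m .$$
By Jensen's inequality, the last expression has expectation at most $Kn^m$. Using $1+w\le1/\epsilon$, we obtain for every $\theta$
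$$\Gamma_\theta(\omega)\ge n^m(n-K/\epsilon).$$
By Lemma B.2(a), training is algorithmic once $n>K/\epsilon$. For parts 1 and 3, it remains to bound the moments of $|C(1)|$ uniformly in $n$.

**Step 2: filtered graphs.** Let $p=c/n\le1/2$. Let $q_j$ be the probability that $\mathsf{ER}(j,p)$ has diameter at most $D$, with $q_0=1$. Let $T_{k,h}$ count the trees on $[k]$ of height at most $h$ when rooted at $1$.

A component of diameter at most $D$ contains a breadth-first spanning tree of height at most $D$. Hence, under $\mathsf{ER}(n,p)$,
$$\Pr[|C(1)|=k,\ \mathrm{diam}\le D]\le\binom{n-1}{k-1}T_{k,D}\,p^{k-1}(1-p)^{k(n-k)}q_{n-k}.$$
Requiring $k$ specified vertices to be isolated gives $q_n\ge(1-p)^{k(n-k)+\binom k2}q_{n-k}$. Also $(1-p)^{-\binom k2}\le e^{pk^2}\le e^{ck}$. Dividing, we get under $\mathsf{ER}_\le(n,p)$
$$\Pr[|C(1)|=k]\le e^{ck}\,T_{k,D}\,\frac{c^{k-1}}{(k-1)!}.$$

Let $f_h(x)=\sum_kT_{k,h}x^{k-1}/(k-1)!$. Deleting the root gives the classical recursion $f_0=1$, $f_{h+1}(x)=\exp(xf_h(x))$ (Rényi and Szekeres, 1967). So $f_D$ is entire, and
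$$\mathbb E\,2^{|C(1)|}\le2e^cf_D(2ce^c)<\infty .$$
This bound does not depend on $n$, so training is algorithmic for large $n$.

For $n>D$, the support contains a graph of diameter $D$. Every KKT point has $b=0$, so Lemma B.3 gives $z_D\to\infty$ along every sequence of KKT points with $\lambda\to0$. Since $Z_{uv}\ge z_D$ on near pairs of every graph, part 1 follows.

**Step 3: subcritical graphs.** For $c<1$, breadth-first exploration and the Chernoff bound give
$$\Pr[|C(1)|>k]\le\Pr[\mathrm{Bin}(kn,c/n)\ge k]\le(ce^{1-c})^k .$$
As $ce^{1-c}<1$, Step 1 proves part 3.

**Step 4: supercritical graphs.** We use two published facts.

- For $c>1$, the largest component of $\mathsf{ER}(n,c/n)$ has $(\zeta+o(1))n$ vertices with probability tending to one (Erdős and Rényi, 1960).
- Increasing functions of independent Bernoulli variables are nonnegatively correlated (Harris, 1960).

Let $b=0$ and $\omega=A^sJA^t\in\Omega$. Fix $u\ne v$, and put $\xi=\omega_{uv}=(A^s\mathbf 1)_u(A^t\mathbf 1)_v\ge1$. Both $\xi$ and the event that $u,v$ are connected are increasing in the edge set. Therefore
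$$\mathbb E[\xi\,\mathbf 1_{\rm connected}]\ge(\zeta^2-o(1))\,\mathbb E\xi .$$

Next, $\xi\le|B_D(u)|^D|B_D(v)|^D$. Each ball size is stochastically dominated by the total size of generations $0,\dots,D$ of a branching process with $\mathrm{Bin}(n,c/n)$ offspring. All moments of this size are bounded uniformly in $n$, so $\mathbb E\xi^2=O(1)$. Counting paths gives $\Pr[d(u,v)\le D]\le\sum_{j\le D}c^j/n$. By Cauchy–Schwarz, $\mathbb E[\xi\,\mathbf 1_{\rm near}]=O(n^{-1/2})$. Hence
$$\mathbb E[\xi\,\mathbf 1_{\rm far}]\ge(\zeta^2-o(1))\,\mathbb E\xi .$$

Since $b=0$, far pairs have $Z_{uv}=0$ and weight $w_0=1/\epsilon-1$. Near pairs, including diagonal ones, contribute nonpositively to $\Gamma_\theta$. Thus
$$\Gamma_\theta(\omega)\le n(n-1)\Big(\mathbb E\xi-\frac1\epsilon\mathbb E[\xi\,\mathbf 1_{\rm far}]\Big)\le n(n-1)\Big(1-\frac{\zeta^2}\epsilon+o(1)\Big)\mathbb E\xi .$$
This is negative for large $n$, uniformly in $a$, $\alpha$ and $\omega$. Lemma B.2(b) proves part 2. ∎

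### B.5 Proof of Theorem 4.7

**A common step.** Suppose $\kappa>0$, and consider KKT points with $\lambda\to0$ at which $\Gamma_\theta(\omega)\le0$ for a fixed $\omega\in\Omega$. For every $\omega'\in\Omega$ we have $Z\ge\beta_{\omega'}J$, so
$$0<\mathbb E\sum_{\rm cross}\omega_{uv}\le w(\beta_{\omega'})\,\mathbb E\sum_{\rm connected}\omega_{uv}.$$
Hence all $\beta_{\omega'}$ are bounded. If also $g_x\le0$ for all entries of $a$, then Lemma B.3 gives $w(Z_{uv})\to0$ on all near pairs in the support. Consequently
$$0\ge\liminf\Gamma_\theta(\omega)\ge\mathbb E\Big[\sum_{\rm cross}\omega_{uv}-w_0\sum_{\rm far}\omega_{uv}\Big].\tag{7}$$

**Part 1.** On $\Delta$-regular graphs, $AJ=JA=(\Delta+1)J$. Each $\omega\in\Omega$ is therefore a fixed positive multiple of $J$ on the support. All the $\Gamma_\theta(\omega)$ have the sign of $\Gamma_\theta(J)$.

Suppose $w_0\rho<\kappa$. If $\Gamma_\theta(J)\le0$ along a sequence of KKT points with $\lambda\to0$, then $g_x\le0$ for all $x$. So (7) gives $\kappa\le w_0\rho$, a contradiction. Hence Lemma B.2(a) applies for all small $\lambda$.

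Suppose instead $w_0\rho\ge\kappa$. At $b=0$,
$$\Gamma_\theta(J)=\kappa-w_0\rho-\mathbb E\sum_{\rm near}w(Z_{uv})<0,$$
and Lemma B.2(b) applies.

**Part 2.** If $L=1$, no $\beta_\omega$ depends on $a$, so $g_x=0$ for the entries of $a$. When $\rho=0<\kappa$, the right side of (7) is positive for every $\omega$. Since $\Omega$ is finite, Lemma B.2(a) applies for all small $\lambda$.

For general $L$, we have $\inf\mathcal R=-\kappa\log(1-\epsilon)$. This value is approached by taking $b=0$ and letting all entries of $a$ grow. The risk of global minimizers of $\mathcal R_\lambda$ tends to this infimum as $\lambda\to0$. This forces $w(Z_{uv})\to0$ on all connected pairs in the support. So for small $\lambda$, all $\Gamma_\theta(\omega)$ are positive at every global minimizer. The KKT conditions then give $b=0$, and Lemma B.1(c) finishes the proof. ∎

### B.6 Proof of Theorem 4.8

With probability $1-\pi$, take $K_6$. With probability $\pi$, take a random labelling of the graph $H$ formed by two disjoint three-vertex paths. We choose $\pi>0$ small at the end.

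**Step 1: one word is cheapest.** Write $Z=Y(I+A)$ with $Y=(I+S_L)\cdots(I+S_1)$. The *top term* of $Y$ takes $S_\ell$ from every factor, and uses full subsets and $b$ throughout. In its word $\omega^*$, each $J$ has an $A$ on both sides. The word of any other term is obtained from $\omega^*$ by deleting at least one letter.

On $K_6$ we have $A=J$. For a matrix evaluated on $K_6$, let $\chi$ denote its eigenvalue on $\mathbf 1$. Then $\chi$ is multiplicative, and $\chi(\omega)=6^{|\omega|}$.

On $H$, put $M_r=\frac16\mathbf 1^\top A^r\mathbf 1$. Row sums are at most $3$, so $M_{r+1}\le3M_r$. Diagonalizing gives $M_r=\vartheta\mu_+^r+(1-\vartheta)\mu_-^r$, with $\mu_\pm=1\pm\sqrt2$ and $\vartheta=\frac12+\frac{\sqrt2}3\in(0,1)$. Hence, for $r,s\ge1$,
$$M_{r+s}-M_rM_s=\vartheta(1-\vartheta)(\mu_+^r-\mu_-^r)(\mu_+^s-\mu_-^s)>0.\tag{8}$$

The two components of $H$ are isomorphic. So for a word $\omega=A^{r_0}J\cdots JA^{r_m}$ with $m\ge1$, cross pairs carry half of the entry sum of $\omega(I+A)$. By (6),
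$$\mathrm{cost}(\omega):=\frac1{\chi(\omega)}\sum_{\text{cross in }H}[\omega(I+A)]_{uv}=3\cdot\frac{M_{r_0}\cdots M_{r_{m-1}}(M_{r_m}+M_{r_m+1})}{6^{r_0+\dots+r_m}}.$$

Pass from $\omega^*$ to the word of any other term containing a $J$, by deleting first letters $J$ and then letters $A$. A deletion of the first kind strictly raises the cost, by (8). So does one of the second kind, since $M_{r+1}\le3M_r$. Thus there are $\gamma,\gamma'>0$ such that every other term containing a $J$ has cost between $1+\gamma$ and $1+\gamma'$ times $\mathrm{cost}(\omega^*)$.

**Step 2: a barrier.** Define the *share* of a term as its value of $\chi$ divided by $\chi(Y)$. Let $1-\delta$ be the share of the top term. This defines a continuous function $\delta(\theta)$.

We have $1-\delta=\prod_\ell t_\ell$, where $t_\ell\in[0,1]$ is the share of the top term within $I+S_\ell$. A $J$-free term avoids the top term in every factor. So the total share of $J$-free terms is at most
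$$\prod_\ell(1-t_\ell)\le\delta^L\le\delta^2 .$$
This is where $L\ge2$ is used.

Let $\bar z=\frac76\chi(Y)$ be the mean entry of $Z$ on $K_6$, and let $N=\alpha\sum_{\text{cross in }H}Z_{uv}$. With $C=\frac67\alpha\,\mathrm{cost}(\omega^*)$, Step 1 gives
$$C\bar z\,\big(1+\gamma\delta-(1+\gamma)\delta^2\big)\le N\le C\bar z\,(1+\gamma'\delta).$$
Fix $\delta_0\in(0,1)$ with $2\nu:=\gamma\delta_0-(1+\gamma)\delta_0^2>0$.

The function $\psi=-\log\phi$ is positive, decreasing and convex. Subtract from $\mathcal R$ the constant $-\kappa\log(1-\epsilon)$. By Jensen's inequality, on the set $\{\delta=\delta_0\}$,
$$\mathcal R\ge\Phi(\bar z),\qquad\text{where }\ \Phi(z)=36(1-\pi)\psi(z)+\pi C(1+2\nu)z .$$

**Step 3: a point below the barrier.** Let $z_\pi$ minimize $\Phi$ on $[0,\infty)$. Since $\psi'=-\alpha w<0$, we have $z_\pi\to\infty$ as $\pi\to0$.

Define $\theta_\pi$ as follows. In each layer, give the entry of $b$ indexed by the two full subsets a common value, and set all other coordinates to zero. Choose this value so that the top term contributes exactly $z_\pi$ to each entry of $Z$ on $K_6$.

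As $\pi\to0$, this value tends to infinity. So every $t_\ell\to1$ and $\delta(\theta_\pi)\to0$. Also $\bar z=z_\pi/(1-\delta)$. For small $\pi$ we therefore have $\delta(\theta_\pi)<\delta_0$ and $N\le C(1+\nu)z_\pi$. The graph $H$ has $18$ connected pairs, so
$$\mathcal R(\theta_\pi)\le\Phi(z_\pi)-\pi\big(C\nu z_\pi-18\psi(0)\big)<\Phi(z_\pi)$$
once $\pi$ is small enough. Fix such a $\pi$.

For all small $\lambda$, we still have $\mathcal R_\lambda(\theta_\pi)<\min\Phi$. By coercivity, $\mathcal R_\lambda$ attains its minimum on the closed set $\{\theta\ge0:\delta\le\delta_0\}$. By Step 2, the minimizer has $\delta<\delta_0$, so it is a local minimizer on the whole orthant. Its top term has a positive coefficient, so it is heuristic. ∎
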